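# The Influence of One Observation on Variable Selection with the $L_0$ and $L_1$ Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection has long been regarded as unstable, and one motive for adding an $L_1$ term to the $L_0$ penalty is to obtain a steadier model. We ask how many variables enter or leave the globally optimal model when a single observation is changed. Consider least squares with $n$ observations and $p$ independent Gaussian predictors, where $\sqrt{n\log n}\ll p\le(1-\kappa)n$. Suppose that a positive fraction of the predictors are irrelevant or weak, and that the selection threshold is a bounded number of standard errors. We prove that the answer is of exact order $p^2/n$, with or without the $L_1$ term. In particular, when $p$ is proportional to $n$, deleting one observation changes the status of a positive fraction of all variables with probability bounded away from zero. The fitted values move farther than under any convex penalty, by a factor of order $\sqrt p$. Up to a constant, no penalty with $O(p)$ degrees of freedom can be less stable.

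**Key Words:** Best subset selection, chaos, degrees of freedom, jackknife, regularization, stability.

## 1 Introduction

A selected model is hard to interpret if a slight change in the data would have produced a different one. Breiman (1996) argued, by heuristics and simulation, that subset selection has this defect and that ridge regression does not. Fan and Li (2001) accordingly listed continuity among the properties of a good penalty. Liu and Wu (2007) proposed a weighted sum of the $L_0$ and $L_1$ penalties, with greater stability than $L_0$ as one of its aims, and computed the global minimizer by mixed integer programming (MIP). Mazumder et al. (2023) later showed that such shrinkage improves prediction when the signal is weak.

It appears to be unknown how unstable the global minimizer is on typical data, and whether the $L_1$ term changes this. Xu et al. (2012) proved that sparse procedures are not uniformly stable. Their result concerns worst-case data with duplicated predictors and applies equally to the LASSO. Tibshirani (2015) and Mikkelsen and Hansen (2018) showed that the jumps of subset selection contribute extra "search" degrees of freedom. That quantity does not distinguish many small jumps from a few large ones.

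Statistical physics suggests that the jumps may be large. Nonrigorous replica calculations for $L_0$ regression (Sakata, 2016) show the instability of de Almeida and Thouless (1978). Le Doussal et al. (2012) predicted that very small changes of the field cause extensive rearrangements of a spin glass ground state. The rigorous chaos theorems that we know for mean-field spin glasses (Chatterjee, 2014; Chen et al., 2018) use perturbations far larger than the analogue of one observation, and they do not cover regression.

Here we determine the effect of one observation up to constant factors. Under an orthogonal design, it changes the status of $O(p/\sqrt n)$ variables. We show that the chance correlations among independent predictors raise this to the square, $p^2/n$. This holds for Mallows' $C_p$ and for every bounded $L_1$ weight, in the units defined below. It holds even when $p/n\to0$, so that the Gram matrix converges to the identity in operator norm.

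Section 2 sets up the problem and gives benchmarks valid for all penalties. Section 3 contains the main theorem, and Section 4 draws consequences for resampling and for MIP. Limitations are discussed in Section 5. All proofs are in the Appendix.

## 2 Regularization and Stability

Let $y=Xw^*+z$, where $X$ is an $n\times p$ matrix with columns $x_j$ and $z\sim N(0,I_n)$. The columns will have length close to one, so coefficients are measured in standard errors. The combined estimator $\hat w$ is a global minimizer of

$$Z(w)=\tfrac12\|y-Xw\|^2+\tfrac{\tau^2}{2}L_0^\epsilon(w)+\lambda L_1(w).\tag{1}$$

Here $L_1(w)=\sum_j|w_j|$, $L_0^\epsilon(w)=\sum_j\min(1,|w_j|/\epsilon)$, and $L_0^0=L_0$ counts the nonzero coordinates. The selected model $S$ is the support of $\hat w$. The choice $\tau=0$ gives the LASSO, while $\tau^2=2$ and $\lambda=\epsilon=0$ give $C_p$.

This is criterion (4) of Liu and Wu (2007) after a change of units. For unit-variance predictors and noise level $\sigma$, their parameters $(\lambda_n,\gamma)$ correspond to $\tau^2=\lambda_n(1-\gamma)/\sigma^2$ and $\lambda=\lambda_n\gamma/(2\sigma\sqrt n)$. Their coefficients and their $\epsilon$ are multiplied by $\sqrt n/\sigma$.

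We first record how unstable any penalized fit can be. Fix $X$, and let $\hat y$ be the fitted vector obtained by minimizing $\frac12\|y-Xw\|^2+J(w)$. Let $\hat y^{(i)}$ be the fit after $z_i$ is replaced by an independent copy. Define the instability and the degrees of freedom by

$$\mathcal I=\frac1n\sum_{i=1}^nE\|\hat y-\hat y^{(i)}\|,\qquad \mathrm{df}=E\,z^T\hat y .$$

**Theorem 1** *Suppose that a minimizer exists for every $y$ and that $E\|\hat y\|^2<\infty$. Then*

$$\mathcal I\le\sqrt{\pi/2}\;\mathrm{df}/\sqrt n .$$

*If $J$ is convex, then $\mathrm{df}\le p$ and $\mathcal I\le\sqrt{\pi/2}\,\sqrt{\mathrm{df}/n}$.*

These bounds follow from standard Gaussian inequalities. When df is of order $p$, they differ by a factor of order $\sqrt p$. The question is where the combined penalty falls between them.

## 3 Instability of the Combined Penalty

Write $m=p^2/n$ and fix $\kappa\in(0,1)$. We let $n\to\infty$ under the following conditions.

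* **(C1)** The entries of $X$ are i.i.d. $N(0,1/n)$ and independent of $z$. Moreover $p\le(1-\kappa)n$ and $m/\log n\to\infty$.
* **(C2)** $\kappa\le\tau\le1/\kappa$, $0\le\lambda\le1/\kappa$ and $0\le\epsilon\le\tau/3$.
* **(C3)** At least $\kappa p$ variables are *weak*, meaning that $|w_j^*|\le1/\kappa$. The others, if any, satisfy $\min_j|w_j^*|/\sqrt p\to\infty$.

When $p=o(n)$, (C3) covers the usual model in which a positive fraction of the coefficients vanish and the rest are bounded away from zero in the original units. When $p$ is proportional to $n$, it covers all signals with bounded coordinates. The restriction on $\epsilon$ says that $L_0^\epsilon$ is a good approximation to $L_0$. In the regression example of Liu and Wu, $\epsilon$ is about $0.07$ in our units.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

### 3.1 Why the Jumps Interact

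We begin with a heuristic. If $X^TX=I$, variable $j$ is selected when $|x_j^Ty|>\lambda+\tau$. One observation moves each of these statistics by about $n^{-1/2}$, so about $p/\sqrt n$ of them cross the threshold.

Under (C1), the inner products $x_j^Tx_k$ are also of size $n^{-1/2}$. A crossing coefficient jumps by about $\tau$, whatever the value of $\lambda$. Each crossing therefore disturbs the other variables as much as the original observation did. Together, $K$ crossings disturb them by about $\sqrt{K/n}$, and the balance $K=p\sqrt{K/n}$ gives $K=m$.

A global minimizer need not arise from such a cascade, and our proof takes another route. It evaluates in two ways the curvature of the loss along the coefficients that change status. If there are few of them, random matrix theory gives about $1-|S|/n$. An exact Gaussian calculation, made one variable at a time, gives at most about $1-\mathrm{df}/n$. The two are incompatible, because the search degrees of freedom are of order $p$.

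### 3.2 The Exact Order of the Change

**Theorem 2** *Assume (C1)–(C3). Let $v\in\mathbf R^n$ be nonrandom, and suppose that $A=\|v\|$ satisfies $1\le A=o(\sqrt{m/\log n})$. Let $\hat w'$ and $S'$ be computed from the response $y+v$, and let $K=|S\triangle S'|$. Then $P(K>Cm)\to0$, and for every fixed $x>0$,*

$$P(K\le xm)\le C\left(A^{-2}+e^{-c/x}\right)+o(1).\tag{2}$$

*Both statements also hold with $\|\hat w'-\hat w\|^2$ in place of $K$.*

Take $v=(A,0,\dots,0)^T$ with $A$ a large constant. Then moving one response changes the status of order $p^2/n$ variables, with probability as close to one as we like. The order is the same over the whole stated range of larger $A$. Thus one outlying response already has as much effect, up to a constant, as a perturbation of squared length almost $m/\log n$.

## 4 Consequences for Resampling and MIP

The observation does not have to be an outlier. In fact, no rule that ignores one response can reliably predict the selected model.

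**Corollary 1** *Assume (C1)–(C3). Let $w^\circ$ be a random vector, with support $S^\circ$, such that $z_1$ is independent of $(w^\circ,X,z_2,\dots,z_n)$. For all large $n$,*

$$P(|S\triangle S^\circ|\ge cm)\ge c\qquad\text{and}\qquad P(\|\hat w-w^\circ\|^2\ge cm)\ge c.$$

First let $w^\circ$ be the estimate after $z_1$ is redrawn. On a set of designs whose probability tends to one, $X^TX\succeq cI$ and $\mathrm{df}\le Cp$ (see Lemma 1). Corollary 1 shows that the average of $\mathcal I$ over these designs is at least $cp/\sqrt n$. The combined penalty therefore attains the first bound of Theorem 1 up to a constant.

Next let $w^\circ=\hat w^{(-1)}$, the estimate with the first observation deleted. This gives the statement about deletion in the abstract. Applying the corollary to a sample of size $n-1$ also gives $E\|\hat w^{(-1)}-\hat w^{(-2)}\|^2\ge cm$. The jackknife estimate of total variance is

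$$\frac{n-1}{2n^2}\sum_{i,k}\|\hat w^{(-i)}-\hat w^{(-k)}\|^2 ,$$

so its expectation is at least $cp^2$. The actual error $\|\hat w-w^*\|^2$ is only $O_p(p)$.

The last result concerns nearly optimal solutions.

**Corollary 2** *Assume (C1)–(C3), and let $k_n\to\infty$ arbitrarily slowly. With probability tending to one, there is a $w$ with $Z(w)\le Z(\hat w)+k_np/n$ whose support differs from $S$ in at least $m/k_n$ variables.*

The optimal value is at least of order $n$. Hence even a relative MIP optimality gap of $k_np/n^2$ leaves the status of nearly $p^2/n$ variables undetermined.

## 5 Discussion

In the regime studied here, adding the $L_1$ penalty does not reduce the order of the instability of subset selection. That order is the largest possible for the given degrees of freedom. The $L_1$ term may still improve the constants, which we have not determined. Our results do not conflict with the simulations of Liu and Wu (2007), whose regression example has $p^2/n=0.32$. They also do not bear on the use of the $L_1$ term to break ties in the separable SVM.

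The proof relies on the Gaussian design, on $p<n$, and on a bounded threshold. It does not cover thresholds that grow with $n$, as in BIC. For fixed $A$, we do not know whether the term $A^{-2}$ in (2) can be removed.

## Appendix

**Proof of Theorem 1:** As a function of $z$, the fit is almost everywhere the gradient of the convex function $\max_w\{y^TXw-\frac12\|Xw\|^2-J(w)\}$. For $0<\rho<1$, put $F(z)=E_\xi\,\hat y(\rho z+\sqrt{1-\rho^2}\,\xi)$, where $\xi$ is standard normal. The Jacobian $H$ of $F$ is symmetric and nonnegative definite, and $E\operatorname{tr}H=\rho\,\mathrm{df}$.

Let $\tilde z_i$ be an independent copy of $z_i$. As in Pisier (1986), move the $i$th coordinate along $z_i\cos\theta+\tilde z_i\sin\theta$ for $0\le\theta\le\pi/2$. Position and velocity are independent, so the expected length of the path of $F$ is $\sqrt{\pi/2}\,E\|H_{\cdot i}\|$. Also,

$$\frac1n\sum_i\|H_{\cdot i}\|\le\frac{\|H\|_F}{\sqrt n}\le\frac{\operatorname{tr}H}{\sqrt n}.$$

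If $J$ is convex, the fit is nonexpansive. Then $H\preceq I$ and $H$ has rank at most $p$, so $\|H\|_F^2\le\operatorname{tr}H\le p$. Letting $\rho\to1$ proves both claims. ∎

**Notation.** From now on we assume (C1)–(C3) and take $n$ large. Put $\delta=p/n$ and $\omega=4\sqrt{(\log n)/n}$, so that

$$m=p\delta=n\delta^2,\qquad \omega\le A\omega=o(\delta).$$

Let $G=X^TX$ and $g=X^Ty$. Let $\Pi_T$ be the projection onto the span of the columns indexed by $T$, and $\Pi$ the projection onto the span of all columns. Set

$$s=\operatorname{sign}(\hat w),\qquad u=X^T(y-X\hat w),\qquad f=u+\hat w,\qquad \mu=X(\hat w-w^*).$$

Primes denote the same quantities for the response $y+v$.

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). If a $k\times l$ matrix with $l\le k$ has i.i.d. $N(0,1/n)$ entries, then with probability at least $1-2e^{-nx^2/2}$,

$$\text{all its singular values lie within }\sqrt{l/n}+x\text{ of }\sqrt{k/n}.\tag{3}$$

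Consequently, with $c_0=\kappa^2/16$, the event

$$\mathcal E=\Big\{c_0I\preceq G\preceq4I,\ \ \max_j\big|\|x_j\|-1\big|\le\omega\Big\}$$

has probability tending to one. We write $P_{\mathcal E}(\cdot)=P(\cdot\cap\mathcal E)$ and $E_{\mathcal E}(\cdot)=E(\cdot\,1_{\mathcal E})$.

The first lemma collects standard facts. Part (a) is a known type of exactness result (see Soubies et al., 2017).

**Lemma 1** *On $\mathcal E$ the following hold.*

*(a) The set of minimizers of (1) is the same for all $\epsilon\in[0,\tau/3]$.*

*(b) If $s_j\ne0$, then $u_j=\lambda s_j$ and $|\hat w_j|\ge\tau/\|x_j\|$. If $s_j=0$, then $|u_j|\le\lambda+\tau\|x_j\|$.*

*(c) The map $g\mapsto\hat w$ is a subgradient of a convex function, and the minimizer is unique for almost every $g$. Near each point of uniqueness, $s$ is constant and $\hat w_S=G_{SS}^{-1}(g_S-\lambda s_S)$.*

*(d) $\|\mu\|\le C(\|\Pi z\|+\sqrt p)$.*

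**Proof:** (a) Suppose a minimizer has $0<|\hat w_j|<\epsilon$. Stationarity gives $s_ju_j=\lambda+\tau^2/(2\epsilon)$. Increasing $|\hat w_j|$ by $\tau^2/(2\epsilon\|x_j\|^2)$ then changes the objective by at most

$$\frac{\tau^2}2-\frac{\tau^4}{8\epsilon^2\|x_j\|^2}<0,$$

which is impossible. So $L_0^\epsilon=L_0$ at every minimizer. Since $L_0^\epsilon\le L_0$ everywhere, the claim follows. We take $\epsilon=0$ from now on.

(b) This follows by minimizing over the $j$th coordinate alone.

(c) Every minimizer is a subgradient at $g$ of $\max_w\{g^Tw-\frac12w^TGw-\frac{\tau^2}2L_0(w)-\lambda L_1(w)\}$. This function is convex, hence differentiable almost everywhere. At a point of uniqueness, the minimizers for nearby $g$ converge to $\hat w$ by coercivity and lower semicontinuity. By (b), they eventually have the same signs, and (b) also gives the formula.

(d) The inequality $Z(\hat w)\le Z(w^*)$ gives $\frac12\|\mu\|^2\le\|\Pi z\|\|\mu\|+\tau^2p/2+\lambda\sqrt{p/c_0}\,\|\mu\|$. ∎

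For $D\subset\{1,\dots,p\}$ and $t\in\mathbf R^D$, the *frozen fit* is the minimizer of (1) over $w_{-D}$ with $w_D=t$, ties being broken lexicographically. It has two descriptions:

* it is a function of $(X,g_{-D})$;
* it is a function of $X_{-D}$ and $z+X_D(w_D^*-t)$.

At $t=\hat w_D$ it equals $\hat w_{-D}$ almost surely. The next lemma, a bound of Kac–Rice type, lets us pass from nonrandom $t$ to $t=\hat w_D$.

**Lemma 2** *Conditionally on $X\in\mathcal E$ and $g_{-D}$, for every $\bar s\in\{-1,0,1\}^D$ and every Borel set $B\subset\mathbf R^D$,*

$$P(s_D=\bar s,\ f_D\in B)\le C^{|D|}\operatorname{vol}(B).$$

*The same holds for $(s'_D,f'_D)$ when $v$ is fixed.*

**Proof:** The conditional covariance of $g_D$ is a Schur complement of $G$, so its density is at most $C^{|D|}$. Consider the map $g_D\mapsto f_D$ on the open set where the minimizer is unique and $s_D=\bar s$.

This map is injective. Indeed, $f_D$ determines $\hat w_j=|\bar s_j|(f_j-\lambda\bar s_j)$ and $u_j$ for $j\in D$. The frozen fit then determines $\hat w_{-D}$, and $g_D=u_D+(G\hat w)_D$.

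By Lemma 1(c), the map is locally affine and its Jacobian is block triangular. One diagonal block is a principal submatrix of $G_{SS}^{-1}$, and the other is an identity matrix. The determinant is therefore at least $4^{-|D|}$, and a change of variables gives the bound. The mean of $g$ played no role, so the argument also applies to $y+v$. ∎

For a nonempty set $D$, write $\ell=|D|$ and $T=S\setminus D$, and define

$$R_D=(I-\Pi_T)X_D,\qquad Q_D=R_D^TR_D,\qquad \Delta_D=\|Q_D-(1-|T|/n)I\|,$$

$$\eta_D=\max\Big\{\delta,\ \Big(\ell^{-1}\sum_{j\in D}(|f_j|-\lambda-\tau)^2\Big)^{1/2}\Big\}.$$

Thus $\eta_D$ measures how close the variables in $D$ are to the threshold. On $\mathcal E$ we have $c_0I\preceq Q_D\preceq4I$.

**Lemma 3** *Fix $\bar\eta\ge1$ depending only on $\kappa$. Outside an event of $P_{\mathcal E}$-probability $O(n^{-2})$, every nonempty set $D$ of weak variables with $\eta_D\le\bar\eta$ satisfies*

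$$\ell\le Cp\eta_D,\qquad n\Delta_D^2\le C\{\ell\log(eCp\eta_D/\ell)+\log n\}.$$

**Proof:** Fix $D$ and a nonrandom $t$ with $\|t\|\le C\sqrt\ell$. Define $T$, $R_D$ and $\Delta_D$ from the support of the frozen fit at $t$. Put $k=w_D^*-t$, so that $\|k\|\le C\sqrt\ell$.

The Gaussian matrix $X_D-zk^T/n$ is uncorrelated with $z+X_Dk$ and with $X_{-D}$. It is therefore independent of $\Pi_T$. It equals $W(I+kk^T/n)^{1/2}$, where $W$ has i.i.d. $N(0,1/n)$ entries. Apply (3) to $(I-\Pi_T)W$, and use $P(\|z\|>\sqrt n(1+x))\le e^{-nx^2/2}$. With probability at least $1-3e^{-nx^2/2}$, the singular values of $R_D$ are then within $C(\sqrt{\ell/n}+x)$ of $\sqrt{1-|T|/n}$. On $\mathcal E$ they are at most 2, so

$$P_{\mathcal E}\big(\Delta_D>C(\sqrt{\ell/n}+x)\big)\le3e^{-nx^2/2}.\tag{4}$$

The event in (4) is determined by $(X,g_{-D})$.

Now fix $\ell$ and $\eta=2^i\delta\le2\bar\eta$ with $i\ge0$. The values of $f_D$ with $\eta_D\le\eta$ lie in $2^\ell$ balls of radius $\eta\sqrt\ell$, whose total volume is at most $(C\eta)^\ell$. These values give $\|\hat w_D\|\le C\sqrt\ell$. By Lemma 2 and $\binom p\ell\le(ep/\ell)^\ell$, the expected number of weak sets of size $\ell$ with $\eta_D\le\eta$ is at most

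$$(C_1p\eta/\ell)^\ell$$

for a constant $C_1\ge1$. If $\ell\ge eC_1p\eta$, this is at most $e^{-m}\le n^{-5}$.

For smaller $\ell$, count only those sets that also show the deviation in (4). By Lemma 2 and Fubini's theorem, the bound gains the factor $3e^{-nx^2/2}$. Choose $x$ by $nx^2/2=\ell\log(e^2C_1p\eta/\ell)+5\log n$. The expected count is then at most $3n^{-5}$. Summing over the at most $n^2$ pairs $(\ell,\eta)$ completes the proof. ∎

In Lemmas 4–7 the perturbation is Gaussian:

$$v=a\xi,\qquad a=A/\sqrt n,\qquad \xi\sim N(0,I_n)\text{ independent of }(X,z).$$

From here on, $D=\{j:s_j\ne s_j'\}$ and $\ell=|D|$. We also put

$$d=\hat w'-\hat w,\qquad q=u-u'=X^T(Xd-v).$$

By Lemma 1(b), every $j\in D$ satisfies

$$|d_j|\ge\tau/\|x_j\|,\qquad d_jq_j\le\tau\|x_j\|\,|d_j|,\qquad\text{and}\quad d_jq_j\le0\ \text{ if }s_js_j'=-1.\tag{5}$$

**Lemma 4** *We have $E_{\mathcal E}\|Xd\|^2\le Cm$. Outside an event of $P_{\mathcal E}$-probability $O(n^{-2})$, the following hold.*

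*(a) $\|\Pi z\|\le2\sqrt p$, $\max_j|x_j^Tv|=o(\delta)$, and all variables in $D$ are weak.*

*(b) $K\le\ell\le C\|d_D\|^2\le C^2K$ and $\|Xd\|^2\le C(\ell+A^2)$.*

*(c) $\ell\le Cm$, and*

$$d_D^Tq_D\ge\Big\{1-\frac{|S|}n-C\delta\Big(\frac\ell m\Big)^{1/4}-o(\delta)\Big\}\|d_D\|^2.\tag{6}$$

**Proof:** For each nonrandom set $D_0$, the matrix $R_{D_0}$ is independent of $v$. Gaussian concentration and a union bound show that, with the stated probability,

$$\|\Pi z\|\le2\sqrt p,\quad\|v\|\le2A,\quad\max_j|x_j^Tv|\le2A\omega,\quad\|R_{D_0}^Tv\|\le2A\omega\sqrt{|D_0|}\ \text{ for all }D_0.$$

By Lemma 1(d), both estimates are then within $C\sqrt p$ of $w^*$. Variables that are not weak therefore keep their signs. This proves (a).

The vector $d$ is supported on $T\cup D$, and $q_T=0$. Hence

$$Xd=R_Dd_D+\Pi_Tv,\qquad q_D=Q_Dd_D-R_D^Tv.\tag{7}$$

If $D$ is empty, (b) and (c) follow at once, so assume that it is not. By (5), $\|d_D\|\ge\tau\sqrt\ell/2$, and so $\|R_D^Tv\|=o(\delta)\|d_D\|$. Using (5) and (7),

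$$(c_0-o(1))\|d_D\|^2\le d_D^Tq_D\le2\tau\sqrt K\,\|d_D\|.$$

Together with (7), this proves (b).

By Lemma 1(b), a selected variable has $s_jf_j\ge\lambda+\tau-\tau\omega$, and an unselected one has $|f_j|\le\lambda+\tau+\tau\omega$. It follows that

$$\big||f_j|-\lambda-\tau\big|\le|f_j'-f_j|+\tau\omega\qquad(j\in D).$$

Also $f_D'-f_D=(I-Q_D)d_D+R_D^Tv$. Therefore $\eta_D\le C(\delta+\Delta_D)$.

In particular $\eta_D$ is bounded by a constant, so Lemma 3 applies. It gives $n\Delta_D^2\le Cp\eta_D$, that is, $\Delta_D\le C\sqrt{\delta\eta_D}$. Combining the two bounds yields $\eta_D\le C\delta$. Lemma 3 now gives $\ell\le Cm$ and

$$\Delta_D^2\le C\delta^2\Big\{\frac\ell m\log\frac{eCm}\ell+\frac{\log n}m\Big\}\le C\delta^2\Big(\frac\ell m\Big)^{1/2}+o(\delta^2).$$

Inequality (6) follows from (7) and $|T|\le|S|$.

Finally, Lemma 1(d) gives $E_{\mathcal E}\|Xd\|^4\le Cp^2$. The exceptional event thus contributes $O(p/n)$ to $E_{\mathcal E}\|Xd\|^2$, and the rest contributes at most $Cm$. ∎

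The next lemma is a quantitative, high-probability form of the positivity of the search degrees of freedom (Tibshirani, 2015; Mikkelsen and Hansen, 2018).

**Lemma 5** *There is $\alpha\in(0,\kappa/2]$, depending only on $\kappa$, such that $P_{\mathcal E}(z^T\mu<|S|+4\alpha p)\to0$.*

**Proof:** Condition on $X\in\mathcal E$. We first bound an expectation, allowing noise $\sigma z$ with $\sigma\in[1/2,1]$ and allowing $\tau\in[\kappa/2,1/\kappa]$. Put $h=\hat w-w^*$. Let $\psi=\sigma^{-2}G^{-1}(g-Gw^*)$, which is minus the gradient of the log density of $g$.

Fix a direction $e\in\mathbf R^p$. On almost every line parallel to $e$, the function $e^Th$ is nondecreasing, with derivative $e_S^TG_{SS}^{-1}e_S$ almost everywhere. Integration by parts along these lines gives

$$E(e^T\psi)(e^Th)=E\,e_S^TG_{SS}^{-1}e_S+e^TMe,$$

where this identity defines the symmetric matrix $M$. The last term is at least the integral of the jumps against the density, so $M\succeq0$. Taking the trace against $G$,

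$$\sigma^{-1}Ez^T\mu=E\psi^TGh=E|S|+\operatorname{tr}(GM)\ge E|S|+c_0\sum_jM_{jj}.$$

To bound $M_{jj}$, vary $g_j$ with $g_{-j}$ fixed. Where $\hat w_j\neq0$, its slope is at least $1/4$ and its absolute value is at least $\tau/2$. Where $\hat w_j=0$, the rest of the solution is constant, so $u_j$ has slope one. By Lemma 1(b), the interval on which $\hat w_j=0$ has length at most $2(\lambda+2\tau)$. Hence a jump of size at least $\tau/2$ lies within distance $C(1+|\hat w_j|)$ of the observed $g_j$.

The conditional variance of $g_j$ lies in $[c,C]$, and $g_j$ is within $C|\psi_j|$ of its conditional mean. Consequently

$$M_{jj}\ge cE\exp\{-C(1+\hat w_j^2+\psi_j^2)\}.$$

By Lemma 1(d) and (C3), the average of $E(\hat w_j^2+\psi_j^2)$ over the weak variables is at most $C$. Jensen's inequality now gives

$$Ez^T\mu\ge\sigma(E|S|+cp).\tag{8}$$

To pass to high probability, define

$$\Phi(\theta)=\max_w\Big\{(1+\theta)z^TX(w-w^*)-\tfrac12\|X(w-w^*)\|^2-\big(\tfrac{\tau^2}2+\theta\big)L_0(w)-\lambda L_1(w)\Big\}.$$

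This function is convex in $\theta$. Its derivative is $z^T\mu-|S|$, evaluated for the problem with noise level $1+\theta$ and $L_0$ weight $\tau^2/2+\theta$. By (8), the derivative has mean at least $cp$ on $[-\theta_0,0]$ for a small constant $\theta_0$. The Gaussian Poincaré inequality and Lemma 1(d) give $\operatorname{Var}\Phi(\theta)\le Cp$ on that interval. For the original problem, convexity therefore yields

$$z^T\mu-|S|\ge\frac{\Phi(0)-\Phi(-\theta_0)}{\theta_0}\ge cp-O_p(\sqrt p).\qquad∎$$

Define

$$b=v^TXd/A^2.$$

Then $nb=\xi^T(\mu'-\mu)/a$ is a perturbation estimate of the degrees of freedom, as in Ye (1998). The next bound is a finite-difference relative of the second-order Stein formula of Bellec and Zhang (2021).

**Lemma 6** *Given $X\in\mathcal E$, the variable $nb-z^T\mu'$ has mean zero. Moreover $E_{\mathcal E}(nb-z^T\mu')^2\le Cp^2/A^2$.*

**Proof:** Condition on $X\in\mathcal E$. Then $\mu=\mu(z)$ is a gradient field of linear growth, and $\mu'=\mu(z+a\xi)$. Put

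$$U=\xi^T\mu,\qquad U'=(\xi-az)^T\mu',$$

so that $U'-U=a(nb-z^T\mu')$. The vector $\xi-az$ is independent of $z+a\xi$. Hence $U$ and $U'$ have mean zero, with $EU^2=E\|\mu\|^2$ and $EU'^2=(1+a^2)E\|\mu'\|^2$.

Let $\bar\mu(z)=E(\mu'\mid z)$, which is a smooth gradient field, and let $\mathcal N=z\cdot\nabla-\sum_i\partial_i^2$. Integrating by parts in $\xi$ and using $\partial_k\bar\mu_l=\partial_l\bar\mu_k$, we obtain $E(\xi U'\mid z)=\bar\mu-a^2\mathcal N\bar\mu$. Thus

$$E(U'-U)^2=E\|\mu'-\mu\|^2+a^2E\|\mu'\|^2+2a^2E\,\mu^T\mathcal N\bar\mu .$$

Put $\rho=(1+a^2)^{-1/2}\ge1/2$. Let $\mu_k$ and $\tilde\mu_k$ be the Hermite components of degree $k$ of $\mu(\cdot)$ and $\mu(\cdot/\rho)$. Then $\mathcal N\bar\mu=\sum_kk\rho^k\tilde\mu_k$. With $L^2$ norms and inner products,

$$E\|\mu'-\mu\|^2=\sum_k\big(\|\mu_k\|^2+\|\tilde\mu_k\|^2-2\rho^k\langle\mu_k,\tilde\mu_k\rangle\big)\ge2\sum_k(1-\rho^k)\|\mu_k\|\|\tilde\mu_k\|.$$

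Also $a^2k\rho^k=\frac{1+\rho}\rho\,k\rho^{k-1}(1-\rho)\le3(1-\rho^k)$. It follows that

$$E(U'-U)^2\le4E\|Xd\|^2+a^2E\|\mu'\|^2.$$

By Lemmas 1(d) and 4, the integral of the right side over $X\in\mathcal E$ is at most $Cm$. Dividing by $a^2$ gives the result. ∎

The last lemma shows that $q_j\approx(1-b)d_j$ for most variables that change status. The correction $b$ is the analogue of the reaction term of Thouless et al. (1977). A related decorrelation of one predictor from the response is used by Celentano et al. (2023). Let

$$\Lambda=\Big\{t:\ \frac\tau{1+\omega}\le|t|\le\frac{\tau(1+\omega)}{1-(1+\alpha)\delta}\Big\}.$$

Since $(1+\alpha)\delta\le1-\kappa/2$, this set lies in $[-C,C]$ and has measure at most $C\delta$. Call a weak variable $j$ *marginal* if one of $\hat w_j,\hat w_j'$ is zero and the other lies in $\Lambda$. Put

$$\nu_j=Xd-d_jx_j,\qquad \zeta_j=x_j+\frac{\hat w_j-w_j^*}n\,z+\frac{d_j}{A^2}\,v .$$

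Call a marginal variable *exceptional* if $|\zeta_j^T\nu_j|>\alpha\tau\delta/4$.

**Lemma 7** *Let $N_r$ be the number of exceptional variables with $\|\nu_j\|^2\le r$. Then $E_{\mathcal E}N_r\le Cme^{-cm/r}$ for every $r>0$.*

**Proof:** Fix a weak $j$ and a nonrandom pair $(t,t')$, with one entry zero and the other in $\Lambda$. Freeze $w_j=t$ for the response $y$, and $w_j=t'$ for the response $y+v$. Let $\nu$ be $X_{-j}$ times the second frozen fit minus $X_{-j}$ times the first. Then $\nu$ is a function of

$$X_{-j},\qquad z-(t-w_j^*)x_j,\qquad v-(t'-t)x_j .$$

The Gaussian vector

$$\zeta=x_j+\frac{t-w_j^*}n\,z+\frac{t'-t}{A^2}\,v$$

is uncorrelated with all three, and hence independent of $\nu$. Its coordinates are i.i.d. with variance at most $C/n$. Therefore

$$P\big(\|\nu\|^2\le r,\ |\zeta^T\nu|>\alpha\tau\delta/4\big)\le2e^{-cn\delta^2/r}=2e^{-cm/r}.$$

Because $\nu$ lies in the span of $X_{-j}$, this event is determined by $(X,g_{-j},v)$. At $(t,t')=(\hat w_j,\hat w_j')$ we have $(\zeta,\nu)=(\zeta_j,\nu_j)$.

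Condition on $(X,g_{-j},v)$ with $X\in\mathcal E$. By Lemma 2 applied to the set $\{j\}$, each of $\hat w_j$ and $\hat w'_j$ has density at most $C$ away from zero. Integrating the last bound over $\Lambda$, we see that $j$ contributes at most $C\delta e^{-cm/r}$ to $E_{\mathcal E}N_r$. Now sum over $j$ and use $p\delta=m$. ∎

**Proof of Theorem 2:** *Step 1: reduction to Gaussian $v$.* The law of $(X,z)$ is invariant under rotations of $\mathbf R^n$. We may therefore take $v$ uniform on the sphere of radius $A$ and independent of the data. Given the data, $\hat w'$ depends on $v$ only through $\Pi v$.

Let $\varphi_k$ be the $\chi^2_k$ density. As in Diaconis and Freedman (1987), the density of $\Pi v$ for spherical $v$, relative to its density for Gaussian $v$, is

$$\varphi_{n-p}\big(n-\|\Pi v\|^2/a^2\big)\big/\varphi_n(n)\le C\sqrt{n/(n-p)}\le C.$$

It thus suffices to prove the theorem for Gaussian $v$.

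Lemma 4 gives the upper bounds on $K$ and $\|d\|^2$. It also shows that both are at least $c\ell$. So it remains to prove (2) with $\ell$ in place of $K$. We may assume that $x$ is below a small constant, since otherwise (2) holds after enlarging $C$. Work on $\mathcal E$, assume the conclusions of Lemma 4, and suppose that $\ell\le xm$. Then $\|Xd\|^2\le Cxm$, because $A^2=o(m)$.

*Step 2: $b$ exceeds $|S|/n$.* For small $x$ we have $|z^TXd|\le2\sqrt p\,\|Xd\|\le\alpha p$. By Lemmas 5 and 6, outside an event of probability $CA^{-2}+o(1)$,

$$b\ge|S|/n+2\alpha\delta.\tag{9}$$

If $D$ is empty, then $b=\|\Pi_S\xi\|^2/n$. Since $\|\Pi_S\xi\|^2=|S|+O_p(\sqrt p)$, this is compatible with (9) only on an event of probability $o(1)$. We may therefore assume (9) and $\ell\ge1$.

*Step 3: many variables are exceptional.* Put $\beta=|S|/n+\alpha\delta$, so that $\beta\le(1+\alpha)\delta<1$. We claim that every $j\in D$ that is not exceptional satisfies

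$$d_jq_j\le(1-\beta)d_j^2.\tag{10}$$

If $j$ is not marginal, then either $s_js_j'=-1$ or $|d_j|$ exceeds $\max\Lambda$. In both cases (10) follows from (5).

If $j$ is marginal, then $d_j$ and $\hat w_j-w_j^*$ are bounded, and

$$\|\nu_j\|^2\le C_2\max(\ell,A^2)\le C_2xm\tag{11}$$

for a constant $C_2$. Moreover,

$$x_j^T\nu_j=q_j+x_j^Tv-\|x_j\|^2d_j,\qquad v^T\nu_j=A^2b-d_jx_j^Tv,\qquad \frac{|z^T\nu_j|}n\le C\delta\sqrt x .$$

These relations give

$$\big|q_j-(1-b)d_j-\zeta_j^T\nu_j\big|\le C\delta\sqrt x+o(\delta).$$

If $j$ is not exceptional and $x$ is small, then $|q_j-(1-b)d_j|\le\alpha\tau\delta/2\le\alpha\delta|d_j|$. Combined with (9), this proves (10).

For an exceptional $j$, (5) gives $d_jq_j\le\|x_j\|^2d_j^2\le(1-\beta)d_j^2+C\delta$. Writing $N$ for the number of exceptional variables, we obtain

$$d_D^Tq_D\le\Big(1-\frac{|S|}n-\alpha\delta\Big)\|d_D\|^2+C\delta N.$$

On the other hand, for small $x$, (6) gives

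$$d_D^Tq_D\ge\Big(1-\frac{|S|}n-\frac{\alpha\delta}2\Big)\|d_D\|^2 .$$

Hence $N\ge c\|d_D\|^2\ge c\ell$.

*Step 4: this is improbable.* Let $r_i=2^iA^2$, and let $i\ge0$ be the least index with $\ell\le r_i$. By (11), $N=N_{C_2r_i}$.

If $i=0$, then $N_{C_2A^2}\ge1$. By Lemma 7 this has probability at most $Cme^{-cm/A^2}$, which is $o(1)$ because $m/(A^2\log n)\to\infty$.

If $i\ge1$, then $r_i\le2xm$ and $N_{C_2r_i}\ge cr_i$. By Lemma 7 and Markov's inequality, the probability that this happens for some $i$ is at most

$$\sum_{i:\,r_i\le2xm}C\,\frac m{r_i}\,e^{-cm/r_i}\le Ce^{-c/x}.$$

Adding the probabilities discarded in Steps 1 and 2 gives (2). ∎

**Proof of Corollary 1:** Take $v=(A,0,\dots,0)^T$. By Theorem 2, we can choose constants $A$ and $x$ such that $P(K>xm)\ge1/2$ for large $n$. When $K>xm$, at least one of $S$ and $S'$ differs from $S^\circ$ in more than $xm/2$ variables.

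Put $\pi_0=P(|S\triangle S^\circ|>xm/2)$. The pair $(S',S^\circ)$ is obtained from $(S,S^\circ)$ by giving $z_1$ mean $A$. The likelihood ratio has second moment $e^{A^2}$, so the Cauchy–Schwarz inequality gives

$$1/2\le\pi_0+e^{A^2/2}\sqrt{\pi_0}.$$

Thus $\pi_0\ge c$. The same argument applies to the Euclidean distance between the coefficient vectors. ∎

**Proof of Corollary 2:** Use the Gaussian perturbation, with $A\to\infty$ slowly enough that $A^2=o(k_n)$ and $A^2=o(m/\log n)$. Optimality of $\hat w$ and $\hat w'$ for their own responses gives

$$0\le Z(\hat w')-Z(\hat w)\le v^TXd=A^2b .$$

By Lemmas 6 and 1(d), $E_{\mathcal E}\,b=E_{\mathcal E}\,z^T\mu'/n\le C\delta$. Markov's inequality shows that $Z(\hat w')-Z(\hat w)\le k_n\delta$ with probability tending to one. The bound (2), which was proved for Gaussian $v$, gives $P(K<m/k_n)\to0$. Take $w=\hat w'$. ∎

## References

Bellec, P. C. and Zhang, C.-H. (2021), "Second-order Stein: SURE for SURE and other applications in high-dimensional inference", *Ann. Stat.*, **49**, 1864–1903.

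Breiman, L. (1996), "Heuristics of instability and stabilization in model selection", *Ann. Stat.*, **24**, 2350–2383.

Celentano, M., Montanari, A., and Wei, Y. (2023), "The Lasso with general Gaussian designs with applications to hypothesis testing", *Ann. Stat.*, **51**, 2194–2220.

Chatterjee, S. (2014), "Superconcentration and related topics", *Springer*.

Chen, W.-K., Handschy, M., and Lerman, G. (2018), "On the energy landscape of the mixed even $p$-spin model", *Probab. Theory Related Fields*, **171**, 53–95.

Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces", in *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

de Almeida, J. R. L. and Thouless, D. J. (1978), "Stability of the Sherrington–Kirkpatrick solution of a spin glass model", *J. Phys. A*, **11**, 983–990.

Diaconis, P. and Freedman, D. (1987), "A dozen de Finetti-style results in search of a theory", *Ann. Inst. H. Poincaré Probab. Statist.*, **23**, 397–423.

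Fan, J. and Li, R. (2001), "Variable selection via nonconcave penalized likelihood and its oracle properties", *JASA*, **96**, 1348–1360.

Le Doussal, P., Müller, M., and Wiese, K. J. (2012), "Equilibrium avalanches in spin glasses", *Phys. Rev. B*, **85**, 214402.

Liu, Y. and Wu, Y. (2007), "Variable selection via a combination of the $L_0$ and $L_1$ penalties", *J. Comput. Graph. Statist.*, **16**, 782–798.

Mazumder, R., Radchenko, P., and Dedieu, A. (2023), "Subset selection with shrinkage: sparse linear modeling when the SNR is low", *Operations Research*, **71**, 129–147.

Mikkelsen, F. R. and Hansen, N. R. (2018), "Degrees of freedom for piecewise Lipschitz estimators", *Ann. Inst. H. Poincaré Probab. Statist.*, **54**, 819–841.

Pisier, G. (1986), "Probabilistic methods in the geometry of Banach spaces", *Lecture Notes in Math.*, **1206**, 167–241.

Sakata, A. (2016), "Evaluation of generalized degrees of freedom for sparse estimation by replica method", *J. Stat. Mech.*, 123302.

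Soubies, E., Blanc-Féraud, L., and Aubert, G. (2017), "A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization", *SIAM J. Optim.*, **27**, 2034–2060.

Thouless, D. J., Anderson, P. W., and Palmer, R. G. (1977), "Solution of 'Solvable model of a spin glass'", *Phil. Mag.*, **35**, 593–601.

Tibshirani, R. J. (2015), "Degrees of freedom and model search", *Statistica Sinica*, **25**, 1265–1296.

Xu, H., Caramanis, C., and Mannor, S. (2012), "Sparse algorithms are not stable: a no-free-lunch theorem", *IEEE Trans. Pattern Anal. Mach. Intell.*, **34**, 187–193.

Ye, J. (1998), "On measuring and correcting the effects of data mining and model selection", *JASA*, **93**, 120–131.
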